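\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CI}{\mathrm{CI}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\hj}{{\hat\jmath}}

\title{A short proof of adaptivity for confidence intervals\\ under shape constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Low and Xia showed that the value of a monotone or convex regression function at a point has a confidence interval which is valid over the whole class and whose expected length is, at every function, within a constant factor of the smallest possible. A short self-contained proof of this theorem is given, with one argument for both classes. The scale is selected by contrasts orthogonal to the interval being selected, so coverage is automatic. The length is bounded by a pathwise inequality and a geometric series. The constants are smaller than the original ones, and the proof also covers regression with equally spaced design.
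\end{abstract}

\section{Introduction}

A nonparametric confidence interval has to be valid for every function in the model, yet one would like it to be short whenever the true function is easy to estimate. Whether these demands are compatible depends on the model. Consider inference about $f(0)$ from the white noise observation
\begin{equation}\label{model}
dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad -\tfrac12\le t\le\tfrac12,
\end{equation}
with $W$ a standard Brownian motion. Over Lipschitz classes the length cannot adapt to unknown smoothness; see \citet{Low97} and \citet{CL04}. Shape constraints change the picture. \citet{HS95} built valid confidence bands for monotone densities, and \citet{Dum03} obtained bands with adaptive rates for monotone and for convex functions.

\citet{CLX13}, hereafter CLX, proved that adaptation to each individual function is possible. Let $F_m$ and $F_c$ be the classes of all real-valued nondecreasing functions and all real-valued convex functions on $[-\frac12,\frac12]$. Let $L^*_\alpha(f,\cF)$ be the least expected length at $f$ among intervals with coverage $1-\alpha$ over $\cF$. The main result of CLX, the combination of their Theorems 2--5, is that for $\cF=F_m$ or $F_c$ and $0<\alpha\le0.2$ a single interval $\CI_*$ has coverage $1-\alpha$ over $\cF$ and length satisfying
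\begin{equation}\label{goal}
E_fL(\CI_*)\le C\,L^*_\alpha(f,\cF)\qquad\text{for all }f\in\cF,
\end{equation}
with $C$ an absolute constant. Later work has treated rate adaptation under multivariate monotonicity \citep{KK20}, asymptotic inference from the convex least squares estimator \citep{DHS20}, and the minimizer and minimum of a convex function \citep{CCZ23}. We know of no other proof of \eqref{goal}.

The original proof handles the two classes separately, and most of its effort goes into the convex one. There a dyadic scale is selected by a statistic correlated with the candidate intervals. To rescue coverage, CLX show that the selected scale lies within two steps of an oracle scale, apply a union bound to five intervals of level $1-\alpha/6$, and verify numerically that the remaining tail probabilities fit into the last $\alpha/6$. For each class, the length bound then needs a numerically evaluated series of products of normal tail probabilities.

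The present paper proves \eqref{goal} without these steps. It rests on two observations. First, the candidate intervals for a convex function use only the \emph{average} of the data over each shell $\{h/2<|t|\le h\}$. The \emph{contrast} between the outer and inner halves of the shell is independent of those averages, and by convexity it still dominates the bias. Selecting the scale with this contrast costs nothing in coverage. Second, we set the stopping threshold one standard deviation above a level supplied by the lower bound. Once the noise is too large for the benchmark, each step then stops with probability at least $5/6$. No other information about the selected scale is needed.

Several ingredients are taken from CLX: the candidate intervals, the shapes of the perturbations in the lower bound, the use of independence to bound the upper tail of the selected index and, for monotone functions, the selection statistic and its coverage argument. Differences of neighboring block averages also appear in the stopping rule of \citet{CCZ23}, who obtain independence by adding auxiliary noise to the data. Our lower bound follows the classical method of \citet{Pratt61} and \citet{Ghosh61}. The only statistical result used without proof is the Neyman--Pearson lemma.

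Section~\ref{sec:lower} bounds the benchmark from below. Section~\ref{sec:proc} gives the intervals and the main theorem, and Section~\ref{sec:reg} carries them over to regression. Section~\ref{sec:disc} compares constants and treats points other than $0$. Section~\ref{sec:proofs} contains the proofs.

\section{Benchmark and lower bound on expected length}\label{sec:lower}

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $0<\alpha<\frac12$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $x_+=\max(x,0)$.

\subsection{Benchmark and lower bound}

Call an interval $\CI$ \emph{honest} over $\cF$ if $P_g(g(0)\in\CI)\ge1-\alpha$ for every $g\in\cF$. The benchmark is
\[
L^*_\alpha(f,\cF)=\inf\{E_fL(\CI):\CI\text{ is honest over }\cF\},
\]
where $L$ denotes length. Put $d(f,g)=\sqrt n\,\|f-g\|_2$ and
\begin{equation}\label{Omega}
\Omega=\Omega_\alpha(f,\cF)=\sup\{g_+(0)-g_-(0):g_\pm\in\cF,\ d(f,g_\pm)\le2z_\alpha\}.
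\end{equation}
This is a two-sided form of the local modulus of continuity of \citet{CL15}.

\begin{theorem}\label{thm:lower}
If $\cF$ is a convex set of square integrable functions and $f\in\cF$, then $L^*_\alpha(f,\cF)\ge\Omega/2$.
\end{theorem}

This is a variant of Theorem 1 of CLX, with the radius $2z_\alpha$ chosen so that the constant comes from symmetry. See \citet{CL04} for related bounds and \citet{AK18} for the confidence set of least expected length at a given function.

\subsection{Bounds for monotone functions and convex functions}

For $0\le h\le\frac12$ define
\begin{align*}
\Delta(h)&=f(h)-f(-h), & \gamma&=1, && \text{if }\cF=F_m,\\
\Delta(h)&=\tfrac12\{f(h)+f(-h)\}-f(0), & \gamma&=\tfrac83, && \text{if }\cF=F_c.
\end{align*}

\begin{lemma}\label{lem:bump}
Let $\cF$ be $F_m$ or $F_c$, and let $f\in\cF$. Then $\Omega\ge4z_\alpha/\sqrt n$, and
\[
\Omega\ge\min\Bigl\{\Delta(h),\ \frac{2z_\alpha}{\sqrt{\gamma nh}}\Bigr\}\qquad\text{for all }0<h\le\tfrac12 .
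\]
\end{lemma}

\section{Confidence procedures}\label{sec:proc}

\subsection{Construction}\label{sec:constr}

For $j\ge1$ let $h=h_j=2^{-j}$ and $\tau_j=2/\sqrt{nh_j}$. We divide $\{0<|t|\le h\}$ into four blocks $B_1,\dots,B_4$ of measure $h/2$ and form the averages $X_i=(2/h)\int_{B_i}dY$, suppressing their dependence on $j$. These four variables are independent and normal with variance $\tau_j^2/2$. From them we build a lower estimator $\delta_j^-$, an upper estimator $\delta_j^+$ and a selection statistic $T_j$.

For monotone functions the blocks are, in order, $[-h,-h/2)$, $[-h/2,0)$, $(0,h/2]$ and $(h/2,h]$, and
\begin{equation}\label{mono}
\delta_j^-=X_2,\qquad \delta_j^+=X_3,\qquad T_j=X_4-X_1 .
\end{equation}
For convex functions the blocks are $B_i=\{(i-1)h/4<|t|\le ih/4\}$, and
\begin{equation}\label{conv}
\delta_j^-=\tfrac34(X_1+X_2)-\tfrac14(X_3+X_4),\qquad
\delta_j^+=\tfrac12(X_1+X_2),\qquad T_j=X_4-X_3 .
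\end{equation}
In both cases write $D_j=\delta_j^+-\delta_j^-$.

\begin{lemma}\label{lem:means}
For either class, every $f$ in the class and every $j\ge1$,
\[
E\delta_j^-\le f(0)\le E\delta_j^+\qquad\text{and}\qquad ED_j\le ET_j\le\Delta(h_j).
\]
Moreover, $T_1,\dots,T_j$ and the pair $(\delta_j^-,\delta_j^+)$ are mutually independent.
\end{lemma}

By the signs of the biases, each endpoint of
\begin{equation}\label{CIj}
\CI_j=\bigl[\delta_j^--z_{\alpha/2}\sd(\delta_j^-),\ \delta_j^++z_{\alpha/2}\sd(\delta_j^+)\bigr]
\end{equation}
falls on the wrong side of $f(0)$ with probability at most $\alpha/2$. Hence $\CI_j$ is honest. It is empty if its endpoints are reversed, so its length is $(D_j+w\tau_j)_+$, where
\[
w=\sqrt2\,z_{\alpha/2}\quad\text{for }F_m,\qquad
w=\tfrac14(2+\sqrt{10})\,z_{\alpha/2}\quad\text{for }F_c .
\]
Put $\kappa=z_\alpha/\sqrt\gamma$, so that $\kappa\tau_j$ is the second term of the minimum in Lemma~\ref{lem:bump} at $h=h_j$. The final interval is
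\begin{equation}\label{rule}
\CI_*=\CI_{\hj},\qquad \hj=\min\{j\ge1:T_j\le(\kappa+1)\tau_j\}.
\end{equation}

The candidates \eqref{CIj} are those of CLX. In the convex case they select with $D_j$ and replace $\alpha$ by $\alpha/6$, whereas we select with $X_4-X_3$ and keep $\alpha$.

\subsection{Analysis of the confidence intervals}

The rule \eqref{rule} can be analyzed without reference to any shape constraint.

\begin{proposition}\label{prop}
Let $\theta$ be real, let $\kappa,w,\Omega,\tau_1$ be positive and finite, and let $\tau_{j+1}=\sqrt2\,\tau_j$. Let $T_j,\delta_j^-,\delta_j^+$, $j\ge1$, be jointly normal, possibly degenerate, and put $D_j=\delta_j^+-\delta_j^-$. Suppose that for every $j$:
\begin{enumerate}
\item[\rm(a)] $T_1,\dots,T_j$ and the pair $(\delta_j^-,\delta_j^+)$ are mutually independent;
\item[\rm(b)] $E\delta_j^-\le\theta\le E\delta_j^+$ and $ED_j\le ET_j$;
\item[\rm(c)] $\sd(T_j)\le\tau_j$, $\sd(D_j)\le\tau_j$ and $z_{\alpha/2}\{\sd(\delta_j^-)+\sd(\delta_j^+)\}\le w\tau_j$;
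\item[\rm(d)] $\kappa\tau_1\le\Omega$ and $\min(ET_j,\kappa\tau_j)\le\Omega$.
\end{enumerate}
Then $\hj$ is almost surely finite, and the interval given by \eqref{CIj} and \eqref{rule} satisfies
\[
P(\theta\in\CI_*)\ge1-\alpha,\qquad EL(\CI_*)\le1.55\Bigl(1+\frac{w+3}{\kappa}\Bigr)\Omega .
\]
\end{proposition}

The two lemmas supply the hypotheses, and Theorem~\ref{thm:lower} converts the conclusion into the main result.

\begin{theorem}\label{thm:main}
Let $\cF$ be $F_m$ or $F_c$, and let $0<\alpha<\frac12$. The interval $\CI_*$ of Section~\ref{sec:constr} is honest over $\cF$, and for every $n$ and every $f\in\cF$,
\begin{equation}\label{main}
E_fL(\CI_*)\le C\,L^*_\alpha(f,\cF),\qquad C=3.1\Bigl(1+\frac{w+3}{\kappa}\Bigr).
\end{equation}
For all $\alpha\le0.2$ we have $C\le21$ for $F_m$ and $C\le32$ for $F_c$.
\end{theorem}

\begin{remark}
The inequality $ED_j\le ET_j$ does not extend to the random index: for constant $f$ one has $ED_{\hj}=0>ET_{\hj}$. The proof of Theorem 2 in CLX passes over this selection effect. Here it is accounted for by the sum in \eqref{path} below.
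\end{remark}

\section{Nonparametric regression}\label{sec:reg}

Now suppose that we observe
\begin{equation}\label{reg}
y_i=f(x_i)+\sigma\varepsilon_i,\qquad x_i=\frac{i}{2n},\quad -n\le i\le n,
\end{equation}
where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. The benchmark $L^*_\alpha$ now refers to intervals based on these data. Put
\[
N_j=2^{\lfloor\log_2n\rfloor+1-j},\qquad h_j=\frac{N_j}{2n},\qquad \tau_j=\frac{2\sigma}{\sqrt{N_j}} .
\]

When $N_j\ge4$, each block $B_i$ at scale $h_j$ contains $N_j/2$ design points. Let $X_i$ be the average of the corresponding observations, which again has variance $\tau_j^2/2$. For monotone functions use \eqref{mono}, with the same $w$ as before. For convex functions, to allow for discreteness, replace \eqref{conv} by
\[
\delta_j^-=2X_1-X_2,\qquad\delta_j^+=X_1,\qquad T_j=X_4-X_3,\qquad w=\frac{1+\sqrt5}{\sqrt2}\,z_{\alpha/2}.
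\]
When $N_j<4$, put $\delta_j^-=\delta_j^+=y_0$ and $T_j=0$ for both classes, which forces the rule to stop. Define $\CI_*$ by \eqref{CIj} and \eqref{rule}, with $\kappa$ unchanged.

\begin{theorem}\label{thm:reg}
In the model \eqref{reg}, let $\cF$ be $F_m$ or $F_c$, and let $0<\alpha<\frac12$. Then $\CI_*$ is honest over $\cF$ and satisfies \eqref{main} for every $n\ge1$ and every $f\in\cF$. For all $\alpha\le0.2$ we have $C\le21$ for $F_m$ and $C\le39$ for $F_c$.
\end{theorem}

\begin{remark}
CLX state regression results, their Theorems 6 and 7, with the proofs omitted. Their intervals do not use $y_0$, but some use of it is necessary. For $f(t)=kt$ in $F_m$, or $f(t)=k|t|$ in $F_c$, the value at $0$ can be moved anywhere in $[0,k/(2n)]$ within the class without changing the other design values. An honest interval that ignores $y_0$ therefore has expected length at least $(1-\alpha)k/(2n)$. This is unbounded in $k$, whereas $L^*_\alpha\le2z_{\alpha/2}\sigma$.
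\end{remark}

\section{Discussion}\label{sec:disc}

Nothing in this section is needed for the proofs.

\subsection{Comparison of constants}

Write $z=z_\alpha$, and let $C_m$ and $C_c$ be the constants of Theorem~\ref{thm:main} for the two classes. The constants given by Theorems 2--5 of CLX are
\[
c_m=\frac{1.21\sqrt2\,(3z+2\sqrt2\,z_{\alpha/2})}{z-\phi(0)},\qquad
c_c=\frac{3.75\,\{z+(\sqrt5+\sqrt2)z_{\alpha/12}\}}{\sqrt2\,\{z-\phi(0)\}} .
\]
Rounded upward, they compare as follows.
\begin{center}
\begin{tabular}{c|cc|cc}
$\alpha$ & $C_m$ & $c_m$ & $C_c$ & $c_c$\\ \hline
0.20 & 20.9 & 23.8 & 31.1 & 52\\
0.05 & 14.0 & 14.4 & 20.2 & 24\\
0.01 & 12.0 & 12.7 & 16.9 & 19
\end{tabular}
\end{center}

The new constants are in fact smaller for every $\alpha\le0.2$. The gaps $a=z_{\alpha/2}-z_\alpha$ and $b=z_{\alpha/12}-z_{\alpha/2}$ are positive, and they increase with $\alpha$ because the normal hazard rate is increasing. Using $\phi(0)>0.39$ and expanding gives
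\begin{align*}
z(z-0.39)(c_m-C_m)&\ge2.48z^2-6.38z+3.62+1.71a,\\
z(z-0.39)(c_c-C_c)&\ge2.68z^2-11.45z+5.92+9.67bz.
\end{align*}
The first bound is positive if $z\ge1.75$ or $a\ge0.3$, and these hold for $\alpha\le0.04$ and $\alpha\ge0.04$, respectively. The second is positive if $z\ge3.7$ or $b\ge0.4$, and these hold for $\alpha\le10^{-4}$ and $\alpha\ge10^{-4}$, respectively.

\subsection{Confidence intervals at other points}

Theorem~\ref{thm:main} holds with the same constants at any interior point $t_0$. By reflection assume $t_0\ge0$. Center all definitions at $t_0$ and take $h_j=2^{1-j}(\frac12-t_0)$. Only the inequality $\kappa\tau_1\le\Omega$ needs a new argument. Let $\psi(t)=1\{t\ge t_0\}$ for $F_m$ and $\psi(t)=(t-t_0+h_1)_+/h_1$ for $F_c$. Then $\psi(t_0)=1$ and $\|\psi\|_2^2=\gamma h_1$. Hence $f+\kappa\tau_1\psi$ belongs to the class and lies at distance $2z_\alpha$ from $f$, which gives the inequality.

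\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:bump}}

The functions $f\pm2z_\alpha/\sqrt n$ give the first bound. For the second, write $\Delta=\Delta(h)\ge0$. It suffices to find $g_\pm\in\cF$ with
\begin{equation}\label{bump}
g_+(0)-g_-(0)=\Delta,\qquad \|g_\pm-f\|_2^2\le\gamma h\Delta^2 .
\end{equation}
Indeed, if $\lambda\in[0,1]$ is such that $\lambda\Delta$ equals the stated minimum, then the functions $f+\lambda(g_\pm-f)$ are admissible in \eqref{Omega}.

For monotone $f$, obtain $g_+$ by replacing $f$ with the constant $f(h)$ on $[0,h]$, and $g_-$ by replacing $f$ with $f(-h)$ on $[-h,0]$. Each changes $f$ by at most $\Delta$ on a set of measure $h$, so \eqref{bump} holds.

For convex $f$, take $g_-=f$ and obtain $g_+$ by replacing $f$ with its chord on $[-h,h]$. On that interval $g_+-f$ is concave and nonnegative, with value $\Delta$ at $0$. A supporting line at $0$ gives $0\le g_+(t)-f(t)\le\Delta+ct$ for some $c$, and taking $t=\pm h$ shows that $|c|h\le\Delta$. Hence
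\[
\|g_+-f\|_2^2\le\int_{-h}^h(\Delta+ct)^2\,dt=2h\Delta^2+\tfrac23c^2h^3\le\tfrac83h\Delta^2 .
\]

\subsection{Proof of Lemma \ref{lem:means}}

Write $h=h_j$. For monotone $f$, all the inequalities follow from
\[
f(-h)\le EX_1\le EX_2\le f(0)\le EX_3\le EX_4\le f(h).
\]

For convex $f$, the function $\Delta$ is convex and nonnegative with $\Delta(0)=0$. It is therefore nondecreasing, and $\Delta(2t)\ge2\Delta(t)$. The number $m_i=EX_i-f(0)$ is the average of $\Delta$ over $((i-1)h/4,ih/4]$. Thus $0\le m_i\le\Delta(h)$, which gives $E\delta_j^+\ge f(0)$ and $ET_j\le\Delta(h)$. Averaging $\Delta(2t)\ge2\Delta(t)$ over $(0,h/2]$ gives
\[
\tfrac14(m_1+m_2+m_3+m_4)\ge m_1+m_2,
\]
which is $E\delta_j^-\le f(0)$. By convexity the increments $m_{i+1}-m_i$ are nondecreasing, so
\[
4ED_j=(m_3-m_1)+(m_4-m_2)\le4(m_4-m_3)=4ET_j .
\]

Finally, $T_l$ uses only the data on the shell $\{h_l/2<|t|\le h_l\}$. The shells with $l<j$ are disjoint from each other and from $[-h_j,h_j]$. It therefore remains to show that $T_j$ is independent of $(\delta_j^-,\delta_j^+)$. In \eqref{mono} they use different blocks. In \eqref{conv} the pair is a function of $(X_1,X_2,X_3+X_4)$, which is uncorrelated with, and hence independent of, $X_4-X_3$.

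\subsection{Proof of Theorem \ref{thm:lower}}

Let $\CI$ be honest, let $g\in\cF$ satisfy $d(f,g)\le2z_\alpha$, and put $g_u=f+u(g-f)\in\cF$ for $0\le u\le1$. By the Neyman--Pearson lemma, a level $\alpha$ test of $g_u$ has power at most $\Phi(d(f,g_u)-z_\alpha)$ against $f$. Rejecting when $g_u(0)\notin\CI$ is such a test. Therefore
\[
\int_0^1P_f(g_u(0)\in\CI)\,du\ge\int_0^1\Phi\bigl((1-2u)z_\alpha\bigr)\,du=\tfrac12,
\]
where the equality uses $\Phi(x)+\Phi(-x)=1$. By Fubini's theorem, $\CI$ covers on average at least half of the segment between $f(0)$ and $g(0)$. In \eqref{Omega} we may restrict to $g_-(0)\le f(0)\le g_+(0)$, since $f$ itself is admissible. Adding the contributions of the two segments gives $E_fL(\CI)\ge\frac12\{g_+(0)-g_-(0)\}$, as required.

\subsection{Proof of Proposition \ref{prop}}

Let $k$ be the last index with $\kappa\tau_k\le\Omega$; it exists by (d). For $j>k$, condition (d) forces $ET_j\le\Omega<\kappa\tau_j$, and so
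\[
P\{T_j>(\kappa+1)\tau_j\}\le\Phi(-1)<\tfrac16 .
\]
By independence, $P(\hj-k>r)\le6^{-r}$ for all integers $r\ge0$. Thus $\hj-k$ is stochastically dominated by a geometric variable with success probability $5/6$. In particular $\hj$ is almost surely finite, and
\begin{equation}\label{tau}
E\tau_{\hj}\le\tau_k\sum_{r\ge1}5\cdot6^{-r}\,2^{r/2}=\frac{5\sqrt2}{6-\sqrt2}\,\tau_k\le1.55\,\frac{\Omega}{\kappa}.
\end{equation}

By (b), each $\CI_j$ covers $\theta$ with probability at least $1-\alpha$. By (a), it is independent of the event $\{\hj=j\}$. Hence
\[
P(\theta\in\CI_*)=\sum_jP(\hj=j)\,P(\theta\in\CI_j)\ge1-\alpha .
\]

For the length, (c) gives $L(\CI_j)\le(D_j+w\tau_j)_+$, and the stopping rule gives $T_{\hj}\le(\kappa+1)\tau_{\hj}$. Therefore
\begin{equation}\label{path}
L(\CI_*)\le(\kappa+1+w)\tau_{\hj}+\sum_{j\ge1}1\{\hj\ge j\}\,(D_j-T_j)_+ .
\end{equation}
By (a)--(c), $D_j-T_j$ is normal with nonpositive mean and variance at most $2\tau_j^2$, so $E(D_j-T_j)_+\le\tau_j/\sqrt\pi$. It is independent of $\{\hj\ge j\}$, which is determined by $T_1,\dots,T_{j-1}$. The sum in \eqref{path} thus has expectation at most
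\[
\frac1{\sqrt\pi}\,E\sum_{j\le\hj}\tau_j\le\frac{2+\sqrt2}{\sqrt\pi}\,E\tau_{\hj}\le2E\tau_{\hj}.
\]
So $EL(\CI_*)\le(\kappa+w+3)E\tau_{\hj}$, and \eqref{tau} completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}

Apply Proposition~\ref{prop} with $\theta=f(0)$ and $\Omega$ as in \eqref{Omega}. This $\Omega$ is finite by Theorem~\ref{thm:lower}, since $\CI_1$ is honest and has finite expected length. Lemma~\ref{lem:means} gives (a) and (b), and (c) is read off from \eqref{mono} and \eqref{conv}. For (d), the two lemmas give
\[
\kappa\tau_1\le\frac{\sqrt8\,z_\alpha}{\sqrt n}\le\Omega,\qquad
\min(ET_j,\kappa\tau_j)\le\min\{\Delta(h_j),\kappa\tau_j\}\le\Omega .
\]
Hence $\CI_*$ is honest, and \eqref{main} follows from $\Omega\le2L^*_\alpha(f,\cF)$. Both $1/z_\alpha$ and $z_{\alpha/2}-z_\alpha$ increase with $\alpha$, the latter because the normal hazard rate is increasing. So $C$ increases with $\alpha$, and the uniform bounds follow by setting $\alpha=0.2$.

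\subsection{Proof of Theorem \ref{thm:reg}}

Define $\Omega$ by \eqref{Omega} with $d(f,g)^2=\sigma^{-2}\sum_i\{f(x_i)-g(x_i)\}^2$. Then $\Omega\le4z_\alpha\sigma<\infty$, and the proof of Theorem~\ref{thm:lower} applies unchanged. We check (a)--(d) with $\theta=f(0)$; the conclusion then follows as for Theorem~\ref{thm:main}.

Condition (a) holds because the variables involved use disjoint sets of observations. Condition (c) is direct when $N_j\ge4$. When $N_j<4$ it follows from $\tau_j\ge\sqrt2\,\sigma$ and $w\ge\sqrt2\,z_{\alpha/2}$, and in that case (b) and the second part of (d) are trivial. For the first part of (d), shift $f$ by constants and use $2n+1\le4N_1$ to get
\[
\Omega\ge\frac{4z_\alpha\sigma}{\sqrt{2n+1}}\ge z_\alpha\tau_1\ge\kappa\tau_1 .
\]

Now let $N=N_j\ge4$ and $h=h_j$. In the monotone case, (b) and $ET_j\le\Delta(h)$ follow as in Lemma~\ref{lem:means}. In the convex case, $m_i=EX_i-f(0)$ is the average of $\Delta$ over the design points in $((i-1)h/4,ih/4]$. These four sets are successive translates by $h/4$, so again $0\le m_i\le\Delta(h)$ and the increments of $m_i$ are nondecreasing. Thus $E\delta_j^+\ge f(0)$ and
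\[
ED_j=m_2-m_1\le m_4-m_3=ET_j\le\Delta(h).
\]
Also $\Delta(t+h/4)\ge\Delta(2t)\ge2\Delta(t)$ for $0<t\le h/4$. Hence $m_2\ge2m_1$, which is $E\delta_j^-\le f(0)$.

For the second part of (d), take the functions $g_\pm$ in \eqref{bump} and write $\Delta=\Delta(h)$. They satisfy $\sum_i(g_\pm-f)^2(x_i)\le\gamma N\Delta^2$. In the monotone case this holds because each differs from $f$ at no more than $N$ design points. In the convex case the sum is at most
\[
\sum_{|i|<N}(\Delta+cx_i)^2\le\Delta^2\sum_{|i|<N}\Bigl(1+\frac{i^2}{N^2}\Bigr)\le\tfrac83N\Delta^2 .
\]
Shrinking $g_\pm$ toward $f$ as in Lemma~\ref{lem:bump} gives
\[
\Omega\ge\min\Bigl\{\Delta,\ \frac{2z_\alpha\sigma}{\sqrt{\gamma N}}\Bigr\}\ge\min(ET_j,\kappa\tau_j).
\]

\end{document}
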